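# Which Minimum Does the Continuous Kiefer–Wolfowitz Procedure Find under Dependent Noise?

Claude

*Autonomous unpublished manuscript*

We study the continuous Kiefer–Wolfowitz procedure with gain $1/t$ and span $\kappa t^{-\alpha/2}(\log\log t)^{1/2}$. The regression function is confining, with Lipschitz gradient and finitely many stationary points. The additive noise obeys a non-anticipating form of Strassen's invariance principle with Hurst index $1-\alpha/2$. We find the critical $\kappa$ below which the procedure converges in probability, from every start, to a specified set of local minima. This set consists of the global minima for all such regression functions if and only if $\alpha=1$.

## 1. INTRODUCTION

Building on Driml and Nedoma [4], Sorour [18] studied a continuous version of the Kiefer–Wolfowitz procedure [11] for a function with several stationary points. His covariance condition makes the variance of the time average of the noise $O(t^{-\alpha})$. For the span $c(t)=t^{-\gamma}$ with $0<\gamma<\alpha/4$, he proved that the procedure approaches the set of stationary points. Its purpose, however, is to find the minimum, and his theorem does not say which stationary point is reached.

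We answer this question in every dimension for the much smaller span

$$c(t)=\kappa\,t^{-\alpha/2}(\log\log t)^{1/2},\qquad 0<\alpha<2. \tag{1.1}$$

At this span the measurement noise itself carries the procedure between minima. For a confining function with Lipschitz gradient and finitely many stationary points, we define a set $\Theta^*$ of local minima and a number $D$, and prove the following.

1. Suppose that the integrated noise is approximated by a fractional Brownian motion, without anticipation, on the scale of the iterated logarithm. Then the procedure converges to $\Theta^*$ in probability from every start if $4\kappa^2D<1$, and this fails if $4\kappa^2D>1$ (Theorem 5.1). On the line, when $\Theta^*$ is one point, the convergence holds even with anticipation. In the plane it need not.
2. For $\alpha=1$, $\Theta^*$ is the set of global minima. For each $\alpha\ne1$ it can be a single non-global minimum. Under long memory ($\alpha<1$), a uniformly small change of the function makes any prescribed nondegenerate local minimum the only point of $\Theta^*$ (Theorem 6.1).
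3. With random signs in the differences and $\kappa$ small enough, the global minima are found under stationary noise whose unit shift is ergodic. Only finite second moments, equal and nonzero in the coordinates, are required (Corollary 6.1).

Critical cooling constants are classical for Markov chains (Hajek [9]) and diffusions (Chiang, Hwang and Sheu [3]). Gelfand and Mitter [6] obtained global convergence of recursive procedures by injecting independent Gaussian noise, and the iterated logarithm already appears in their schedule. Kushner [12], and Maryak and Chin [15], use the noise present in the procedure under large-deviation hypotheses. Our noise need not have any moment beyond the second. Ruppert [17] used strong approximation of dependent noise to study the procedure near its limit. Lucchi et al. [14] observed numerically that the Hurst index affects escape from local minima.

Our method adapts the graphs of Freidlin and Wentzell [5]. The device of waiting until the memory of the noise has faded is borrowed from Hairer [8]. We do not treat the boundary case $4\kappa^2D=1$.

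## 2. BASIC ASSUMPTIONS AND NOTATIONS

We write $\varrho$ for Euclidean distance and $C$ for constants that may change from line to line. The following assumptions hold throughout.

- (i) The function $r:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient, with constant $\Lambda$.
- (ii) The noise $h$ is a measurable $\mathbb R^d$-valued process with locally integrable paths.
- (iii) The span is (1.1), with $\kappa>0$, and $H=1-\alpha/2$.

The procedure starts at a fixed point $x_0$ at a time $t_0\ge3$ and solves

$$\frac{dX_j}{dt}=-\frac{r(X+c(t)\mathbf e_j)-r(X-c(t)\mathbf e_j)+h_j(t)}{2t\,c(t)},\qquad j=1,\dots,d. \tag{2.1}$$

By $B$ we denote a fractional Brownian motion of index $H$ with independent components, normalized by $\mathsf E(\int\chi\,dB_j)^2=(2\pi)^{-1}\int|\hat\chi(\lambda)|^2|\lambda|^{\alpha-1}d\lambda$. For $\alpha=1$ it is standard Brownian motion.

A continuous path $y$ is *driven by* $z$ if

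$$y(v)-y(u)=-\int_u^v\nabla r(y)+z(v)-z(u).$$

It is *free* if $z$ is constant. The *oscillation* of $z$ on an interval $J$ is

$$[z]_J=\sup\{|z(v)-z(u)|:\ u,v\in J,\ |u-v|\le1\}.$$

We omit $J$ when it is the whole domain. Put

$$p(\lambda)=\left|\frac{\Gamma(\alpha/2+i\lambda)}{\Gamma(1/2+i\lambda)}\right|^2,\qquad \|f\|^2=\frac1{2\pi}\int\frac{|\hat f(\lambda)|^2}{p(\lambda)}\,d\lambda .$$

By Stirling's formula, $p(\lambda)\asymp(1+|\lambda|)^{\alpha-1}$. So the Hilbert space $\mathcal K$ with this norm is the Sobolev space of order $(1-\alpha)/2\in(-\frac12,\frac12)$. We call $f\in\mathcal K$ a *force* and $\frac12\|f\|^2$ its *cost*, and we write $F$ for its primitive.

Let $\Theta=\{\nabla r=0\}$, and let $\theta_i$, $i\in I$, be the local minima. For $\theta,\theta'\in\Theta$ define

$$V(\theta,\theta')=\inf\tfrac12\|\dot y+\nabla r(y)\|^2 .$$

The infimum is over paths on $\mathbb R$ with Lipschitz derivative that equal $\theta$ near $-\infty$ and $\theta'$ near $+\infty$. Put $V_{ij}=V(\theta_i,\theta_j)$.

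For finite $I$ and nonempty $A\subset I$, an *$A$-forest* is a directed graph on $I$ without cycles, with one arrow leaving each point outside $A$ and none leaving $A$. Let $W(A)$ be the minimum of $\sum_{i\to j}V_{ij}$ over $A$-forests. Let $I^*$ be the set of minimizers of $i\mapsto W(\{i\})$, and put

$$\Theta^*=\{\theta_i:i\in I^*\},\qquad D_{ji}=W(\{i\})-W(\{i,j\}),\qquad D=\max_{j\notin I^*}\min_{i\in I^*}D_{ji}.$$

If $I^*=I$, put $D=0$.

## 3. CONDITIONS AND PRELIMINARIES

*Condition on the regression function*

**A 1:** $\Theta$ is finite, and $\langle x,\nabla r(x)\rangle\ge\mu|x|^2-C$ for some $\mu>0$.

*Conditions on the noise*

**B 1:** For every $\delta>0$, $h$ and $B$ can be defined on a common probability space so that almost surely

$$\limsup_{t\to\infty}\frac{|\int_0^th-B(t)|}{t^H(\log\log t)^{1/2}}\le\delta .$$

**B 2:** For every $\delta>0$ there is a realization as in B 1, together with a filtration $(\mathfrak F_t)$, with the following properties. The process $B$ is adapted. Given $(B(u))_{u\le t}$, the field $\mathfrak F_t$ is independent of $B$. For all large $t$, the restriction of $h$ to $[0,t]$ is $\mathfrak F_{(1+\delta)t}$-measurable.

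Lemma 5.1 shows that each of the next two conditions implies B 2.

**C 1:** $\alpha=1$. On an ergodic system there are a stationary filtration $(\mathfrak A_n)$ and stationary martingale differences $m_n$ with identity covariance matrix. The restriction of $h$ to $[0,n]$ is $\mathfrak A_n$-measurable, and almost surely $\int_0^th-\sum_{1\le n\le t}m_n=o(\sqrt{t\log\log t})$.

**C 2:** The components of $h$ are independent centered stationary Gaussian processes with covariance $(2\pi)^{-1}\int e^{i\lambda t}g(\lambda)d\lambda$. Here $g(\lambda)\sim|\lambda|^{\alpha-1}$ at $0$, and for some $\gamma$ we have $\inf_{|\lambda|\ge\lambda_0}|\lambda|^\gamma g(\lambda)>0$ for every $\lambda_0>0$.

Condition A 1 is assumed from now on. We begin with four elementary facts.

*Confinement.* Let $y$ be driven by $z$. Differentiating the norm of $y-z+z(u)$ gives

$$|y(u+v)|\le e^{-\mu v}|y(u)|+C(1+[z]_{[u,u+1]}),\qquad 0\le v\le1. \tag{3.1}$$

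*Stability.* For every $b>0$ there is $\delta(b)\in(0,b]$ with the following property. A path that starts within $\delta(b)$ of $\theta_i$, and is driven by $z$ with $[z]\le\delta(b)$, stays within $b$ of $\theta_i$. Indeed, $\theta_i$ is asymptotically stable. Choose $b'$ and $T$ so that free paths starting within $b'$ stay within $b/2$ and are within $b'/2$ at time $T$. Then apply Gronwall's inequality on successive intervals of length $T$.

*Primitives.* By the Cauchy–Schwarz inequality, $|F(v)-F(u)|\le C\|f\||v-u|^H$ for $|v-u|\le1$. With stability this gives $V_{ij}>0$ for $i\ne j$. It also shows that weak convergence of forces implies locally uniform convergence of the increments of their primitives. Distant translates of a force tend weakly to zero, by the Riemann–Lebesgue lemma. Hence $[F]_{[u,u+1]}\to0$ as $|u|\to\infty$. For the same reason, concatenation with a long pause shows that $V$ satisfies the triangle inequality.

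*Splicing.* Let $y_1,y_2$ be free paths starting in the ball of radius $L$, at distance $b$ from each other. Pass from one to the other on $[0,1]$ by $(1-\chi)y_1+\chi y_2$, where $\chi$ is a fixed smooth step. The required force is $O(b)$ uniformly and has Lipschitz constant at most $C_L$. Interpolation between Sobolev orders $0$ and $1$ bounds its cost by $C_Lb$.

The first lemma is known. It follows from Gronwall's inequality and [1, Theorem 5.7 and Proposition 6.4].

**Lemma 3.1.** A bounded path driven by $z$, with $[z]_{[u,u+1]}\to0$ as $u\to\infty$, converges to a point of $\Theta$. The same holds as $u\to-\infty$.

**Lemma 3.2.** Let $f\in\mathcal K$. If $y$ is driven by $F$ and has limits $\theta^\pm\in\Theta$ at $\pm\infty$, then $V(\theta^-,\theta^+)\le\frac12\|f\|^2$.

Proof. Take smooth cutoffs $\chi_A$ with uniformly bounded derivatives, equal to $1$ on $[-A,A]$ and to $0$ outside $[-A-1,A+1]$. Then $\chi_Af\to f$ in $\mathcal K$. The path through $y(0)$ with force $\chi_Af$ agrees with $y$ on $[-A,A]$. By Gronwall's inequality, its values at $\pm(A+2)$ tend to $\theta^\pm$. A sufficiently fine mollification of the force changes its norm and these two values arbitrarily little. Now splice the two free ends to the constant paths $\theta^\pm$. ∎

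The next lemma is uniform in the length of the time interval.

**Lemma 3.3.** Given $\eta,L>0$, the following holds for all small $\rho>0$. Let $i\ne j$ and $n\ge1/\rho$. Let $y$ be driven on $[0,n]$ by $F+e$, where $f\in\mathcal K$ vanishes on $(-\infty,0)$ and $[e]\le\rho$. Suppose that

$$|y|\le L,\qquad |y(0)-\theta_i|\le\rho,\qquad |y-\theta_j|\le\rho\ \text{ on }[n-1/\rho,n].$$

Then $\frac12\|f\|^2>V_{ij}-\eta$.

Proof. Suppose there are counterexamples $y_m,f_m,n_m$ with $\rho_m\to0$. Extend $y_m$ to the left as a constant. The oscillation of the error term still tends to zero. Fix $b$ smaller than one third of all distances between points of $\Theta$.

Let $u_m^1$ be the first time at which $\varrho(y_m,\Theta)=b$. Then $n_m-u_m^1\to\infty$. Along a subsequence, $f_m(u_m^1+\cdot)\to f^1$ weakly, and $y_m(u_m^1+\cdot)\to y^1$ locally uniformly on $\mathbb R$. The path $y^1$ is driven by $F^1$, so it has limits in $\Theta$ by Lemma 3.1. Its backward limit is $\theta_i$. Call its forward limit $\theta^1$.

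Choose $A$ with $|y^1-\theta^1|<b/2$ on $[A,\infty)$. If infinitely many $y_m$ stay within $b$ of $\theta^1$ after time $u_m^1+A$, then $\theta^1=\theta_j$ and we stop. Otherwise let $u_m^2$ be the first later time at which the distance is $b$. Then $u_m^2-u_m^1\to\infty$. Repeating the construction gives $f^2$ and a path $y^2$ with backward limit $\theta^1$, and so on.

Expand $\|f_m-\sum_{l\le l_0}f^l(\cdot-u_m^l)\|^2\ge0$ and let $m\to\infty$. Since distant translates are asymptotically orthogonal,

$$\sum_l\tfrac12\|f^l\|^2\le V_{ij}-\eta .$$

If the construction stops, this contradicts Lemma 3.2 and the triangle inequality.

If it never stops, then $\|f^l\|\to0$. Join longer and longer central pieces of $y^1,y^2,\dots$ by linear segments of unit duration whose lengths tend to zero. The resulting path satisfies the hypothesis of Lemma 3.1. But it is at distance $b$ from $\Theta$ at arbitrarily late times, a contradiction. ∎

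We say that $f$ *steers $x$ to $\theta_j$ in time $T$* if it is supported in $[0,T]$ and the path from $x$ driven by $F$ equals $\theta_j$ from time $T$ on.

**Lemma 3.4.** Given $\eta>0$, the following holds for all small $\rho>0$. For all $\eta',L>0$ there is an integer $T$ such that:

(a) every $x$ with $|x|\le L$ can be steered to some local minimum in time $T$ at cost less than $\eta'$;

(b) every $x$ with $|x-\theta_i|\le\rho$ can be steered to any $\theta_j$ in time $T$ at cost less than $V_{ij}+\eta$.

Proof. For (b), splice the free path from $x$ to the constant $\theta_i$, and then follow a nearly optimal path.

For (a), follow the free path from $x$ until it is very close to its limit $\theta\in\Theta$, and splice it to $\theta$. If $\theta$ is not a local minimum, splice to a free path that starts very near $\theta$ at a lower value of $r$, and repeat. After at most $|\Theta|$ rounds we reach a local minimum, at arbitrarily small cost. One more splice at the beginning shows that the same time serves a neighbourhood of $x$. Compactness gives a common $T$. ∎

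The last lemma concerns sequences that need not be Markov.

**Lemma 3.5.** There are $c_0,C_0>0$, depending only on $(V_{ij})$, such that the following holds for each small $\eta>0$ and all large $\beta$. Let $(\xi_l)$ be an adapted $I$-valued sequence such that, on $\{\xi_l=i\}$ and for $j\ne i$,

$$e^{-\beta(V_{ij}+\eta)}\le\mathsf P(\xi_{l+1}=j\mid\text{past})\le e^{-\beta(V_{ij}-\eta)}. \tag{3.2}$$

(a) The expected hitting time of $I^*$ is at most $e^{\beta(D+C_0\eta)}$.

(b) If $\xi_0\in I^*$, the expected number of $l\le m$ with $\xi_l\notin I^*$ is at most $me^{-c_0\beta}$.

(c) If $I^*\ne I$, there is a nonempty set $I'\subset I\setminus I^*$, depending only on $(V_{ij})$, with the following property. Starting in $I'$, the probability of leaving it within $m$ steps is at most $e^{-c_0\beta}+me^{-\beta(D-C_0\eta)}$.

Proof. We use the occupation-measure reduction from Markov decision theory. Start at $i\notin A$ and stop on hitting $A$. For $j\notin A$, let $o_j\in(0,\infty)$ be the expected number of visits to $j$, and let $o_jq_{jj'}$ be the expected number of transitions $j\to j'$. The off-diagonal entries of $q$ obey the bounds (3.2), and

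$$o_{j'}=\mathbf 1_{j'=i}+\sum_{j\notin A}o_jq_{jj'}\qquad(j'\notin A).$$

Hence the numbers $o_j$ and the hitting distribution on $A$ are those of the Markov chain $q$.

Let $Q(A)$ be the sum over $A$-forests of the products of $q$ along their arrows. Let $Q_{ij}(A)$ be the part of this sum in which the arrows from $i$ lead to $j$. The matrix-forest formulas [2, Section 3], [5, Chapter 6] state that

$$o_j=\frac{Q_{ij}(A\cup\{j\})}{Q(A)},\qquad \mathsf P(A\text{ is entered at }j)=\frac{Q_{ij}(A)}{Q(A)} .$$

So these quantities are within a factor $e^{C\eta\beta}$ of their values for the *reference chain*, whose off-diagonal probabilities are $e^{-\beta V_{ij}}$. By summing over the first step, the same comparison applies to visits to other states during an excursion from a given state.

For the reference chain, the expected number of visits to $j$ before hitting $i$ is largest when starting at $j$. It then equals $Q(\{i,j\})/Q(\{i\})\asymp e^{\beta D_{ji}}$. This proves (a). Taking reciprocals, an excursion from $j$ hits $i$ with probability $\asymp e^{-\beta D_{ji}}$.

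The stationary law of the reference chain is proportional to $Q(\{j\})$. So an excursion from $i$ visits $j$ on average $\asymp e^{-\beta(W(\{j\})-W(\{i\}))}$ times. At most $m$ excursions begin in $I^*$ before step $m$, which proves (b).

For (c), let $j$ attain the maximum defining $D$, and put $I'=\{j\}\cup\{i\ne j:D_{ji}<D\}$. This set misses $I^*$. For $i\in I'\setminus\{j\}$ and $j'\notin I'$, the strong Markov property of the reference chain gives

$$\mathsf P_i(j'\text{ is hit before }j)\le\frac{\mathsf P_j(\text{the excursion hits }j')}{\mathsf P_j(\text{the excursion hits }i)}\le Ce^{-\beta(D-D_{ji})}.$$

After the comparison, this bounds the probability of leaving $I'$ before visiting $j$. Each later excursion from $j$ leaves $I'$ with conditional probability at most $e^{-\beta(D-C_0\eta)}$. ∎

## 4. CONVERGENCE OF A PERTURBED GAUSSIAN PROCEDURE

Put

$$\tilde U(s)=e^{-Hs}B(e^s),\qquad G(s)=\tilde U(s)+H\int_0^s\tilde U .$$

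Thus $dG(s)=e^{-Hs}dB(e^s)$. The increments of $G$ are stationary, and those before time $s$ generate the same field as $(B(u))_{u\le e^s}$.

The spectral density of $dG$ is $p$. Indeed, the variance of $\int\chi\,dB_j$ is the squared $L^2$ norm of the Riemann–Liouville integral of $\chi$ of order $H-\frac12$ (a derivative if $H<\frac12$). On $(0,\infty)$ this operator sends $t^{-H+i\lambda}$ to

$$\frac{\Gamma(1-H+i\lambda)}{\Gamma(1/2+i\lambda)}\,t^{-1/2+i\lambda},$$

and Plancherel's formula for the Mellin transform applies.

Consequently $F(v)-F(u)=\mathsf E\,\zeta(G(v)-G(u))$ defines an isometry $\zeta\mapsto f$ from the Gaussian space of the increments onto $\mathcal K$. Variables orthogonal to the past before $n$ correspond to forces that vanish before $n$. For $u\ge n$ write

$$G(u)-G(n)=P_n(u)+Q_n(u),$$

where $P_n$ is the conditional expectation given the past. Then $Q_n$ is independent of the past, and its Cameron–Martin space consists of the primitives of those forces. Compactly supported forces are dense, so the projections on the remote past tend strongly to zero. By stationarity and compactness,

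$$\sigma(K)^2:=\sup_{u,v\ge K,\ |u-v|\le1}\mathsf E|P_0(u)-P_0(v)|^2\longrightarrow0\qquad(K\to\infty). \tag{4.1}$$

We use the following standard Gaussian estimates [13]. Let $\zeta$ be a continuous centered Gaussian process with $\mathsf E|\zeta(u)-\zeta(v)|^2\le\min(C'|u-v|^{2H},b^2)$ for $|u-v|\le1$. On an interval $J$ of length at most $n$, where $n\ge2$,

$$\mathsf E[\zeta]_J\le C''+Cb\sqrt{\log n},\qquad \mathsf P([\zeta]_J>\mathsf E[\zeta]_J+x)\le e^{-x^2/2b^2}. \tag{4.2}$$

Only $C''$ depends on $C'$. The second inequality holds for any finite supremum of centered Gaussian variables of variance at most $b^2$. If $b^2$ instead bounds $\mathsf E|\zeta(u)|^2$ for large $u$, the same estimates and the Borel–Cantelli lemma give

$$\limsup_{s\to\infty}|\zeta(s)|/\sqrt{\log s}\le Cb\quad\text{almost surely}. \tag{4.3}$$

Next let $J$ be a compact interval beginning at $n$, and suppose $\mathsf P(\varepsilon[Q_n]_J\le x)\ge\frac12$. For forces vanishing before $n$, the Cameron–Martin formula and Borell's isoperimetric inequality give

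$$\mathsf P([\varepsilon Q_n-F]_J\le x)\ge\tfrac12e^{-\|f\|^2/2\varepsilon^2}, \tag{4.4}$$

$$\mathsf P([\varepsilon Q_n-F]_J>x\text{ for every such }f\text{ of cost at most }v)\le e^{-v/\varepsilon^2}. \tag{4.5}$$

Fix $k>0$. Put $\varepsilon_s=(k/\log s)^{1/2}$ and $Z(s)=\int_2^s\varepsilon\,dG$. Integration by parts gives

$$[Z]_J\le\varepsilon_{\min J}[G]_J,\qquad [Z-\varepsilon_nG]_{[n,2n]}\le2(\varepsilon_n-\varepsilon_{2n})[G]_{[n,2n]}. \tag{4.6}$$

Given $\delta>0$, call an integer $n$ *calm* if $\varepsilon_n[P_n]_{[n,2n]}\le\delta$.

**Lemma 4.1.** For all $\delta,M>0$ there is an integer $N$ such that, for large $n$, the probability that $[n,n+N]$ contains no calm time is at most $n^{-M}$.

Proof. By (4.1) and (4.2), $\mathsf E[P_n]_{[n,2n]}=o(\sqrt{\log n})$. Put $n_l=n+lK$ and

$$\Psi=\frac1m\sum_{l=1}^m[P_{n_l}]_{[n_l,2n_l]} .$$

This is a supremum of variables $m^{-1}\sum\zeta_l$, where $\zeta_l$ is an increment of $P_{n_l}$ projected on a unit vector. For $l<l'$, the conditional expectation of $\zeta_{l'}$ given the past at $n_l$ is the corresponding increment of $P_{n_l}$, at lag at least $K$. So $|\mathsf E\zeta_l\zeta_{l'}|\le\sigma(0)\sigma(K)$, and all the variances are at most $\sigma(0)^2/m+\sigma(0)\sigma(K)$. This is arbitrarily small for large integers $m$ and $K$. If no $n_l$ is calm, then $\Psi>\delta/\varepsilon_n$. Apply the concentration inequality and take $N=mK$. ∎

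Let $(\mathfrak G_s)$ be a filtration such that $\mathfrak G_s$ contains the past increments of $G$ and is independent of $G$'s future increments given that past. Fix $L_0\ge\max|\theta_i|$. A *$\delta$-solution* is an adapted process $Y$ on $[s_0,\infty)$, $s_0\ge2$, with $|Y(s_0)|\le L_0$, driven by $Z+e$ with $[e]\le\delta$.

**Theorem 4.1.** Let A 1 hold.

(a) If $k>D$, then for every $b>0$ there is $\delta>0$ such that every $\delta$-solution satisfies $\mathsf P(\varrho(Y(s),\Theta^*)>b)\to0$.

(b) If $k<D$, there are $j\notin I^*$ and $\delta,\delta_1>0$ such that, uniformly over $\delta$-solutions with $Y(s_0)=\theta_j$,

$$\lim_{s_0\to\infty}\limsup_{s\to\infty}\mathsf P(\varrho(Y(s),\Theta^*)\le\delta_1)=0 .$$

Proof. In case (b) put $b=1$. Choose constants in the following order.

- Take $\eta<k$ smaller than all $V_{ij}$, $i\ne j$, such that Lemma 3.5 applies with $3\eta$ and $3C_0\eta<|k-D|$. Put $M=2+\max V_{ij}/k$.
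- Take $L$ such that $\mathsf P(\sup_{[n,2n]}|Y|>L)\le n^{-9M}$ for every $1$-solution and all large $n\ge s_0$. To obtain it, iterate (3.1). By (4.2) and (4.6), outside an event of that probability the oscillation of $Z$ is at most a constant on $[n/2,3n]$ and at most $n$ on $[2,n]$.
- Take $\rho=1/R\le\delta(b)$, with $R$ an integer, small enough for Lemmas 3.3 and 3.4 and for the closed $\rho$-balls about the minima to be disjoint. Put $\delta_1=\delta(\rho)$.
- Take $0<\nu<\min(1/4,c_0/4k)$, with $(D+3C_0\eta)/k+\nu<1$ in case (a). By (4.2) we can also require that, on intervals of length at most $n^{2\nu}$, both $\varepsilon_n[G]$ and $\varepsilon_n[Q_n]$ are at most $\delta_1/2$ with probability tending to one.
- Take $T$ from Lemma 3.4 with $\eta'=k\nu/2$.
- Take $\delta\le\min(1,\delta_1/8)$ so small that changing the driving function by oscillation $4\delta$ moves a path by at most $\delta_1$ in time $T$.
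- Take $N$ from Lemma 4.1 with exponent $10M$, and put $T'=T+R+N$.

All estimates below hold for large $n\ge s_0$, uniformly over $\delta$-solutions.

An integer $n\ge s_0+R$ is a *rest time with label $i$* if it is calm and $|Y-\theta_i|\le\rho$ on $[n-R,n]$. Let $\tau_0$ be the first rest time, and let $\tau_{l+1}$ be the first one not before $\tau_l+T+R$. Denote their labels by $\xi_l$.

Let $\mathcal B_n$ be the event that at least one of the following happens on $[n,2n]$: $|Y|$ exceeds $L$; $[Z-\varepsilon_nG]>\delta$; some subinterval of length $N$ with integer endpoints has no calm time. By our choices and (4.6), $\mathsf P(\mathcal B_n)\le n^{-8M}$. If $n$ is calm and $\mathcal B_n$ does not occur, then

$$Y\text{ is driven on }[n,2n]\text{ by }\varepsilon_nQ_n+e',\qquad[e']\le3\delta. \tag{4.7}$$

*Step 1: following a force.* Let $n$ be calm, and let $f$, shifted to begin at $n$, steer $Y(n)$ to $\theta_j$ in time $T$. Suppose that $[\varepsilon_nQ_n-F]\le\delta$ on $[n,n+T']$ and that $\mathcal B_n$ does not occur. Then $|Y(n+T)-\theta_j|\le\delta_1$. By stability, $Y$ stays within $\rho$ of $\theta_j$ until $n+T'$. Thus $[n+T+R,n+T']$ contains a rest time, and all its rest times have label $j$. By (4.4), the conditional probability of this conclusion is at least

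$$\tfrac12n^{-\|f\|^2/2k}-\mathsf P(\mathcal B_n\mid\mathfrak G_n). \tag{4.8}$$

*Step 2: gaps are short.* Let $\mathcal N_n$ be the event that $[n+T+R,n+n^\nu]$ contains no rest time. Call $n'$ *usable* if it is calm, $|Y(n')|\le L$, and $\mathsf P(\mathcal B_{n'}\mid\mathfrak G_{n'})\le n'^{-4M}$.

Cut $[n,n+n^\nu]$ into pieces of length $N+T'$, discarding the remainder. By Markov's inequality, outside an event of probability $n^{-8M}+(n+1)n^{-4M}$, every piece has a usable time among its first $N+1$ integers. At the first such time, (4.8) and Lemma 3.4(a) give conditional probability at least $n^{-\nu/2}/4$ of a suitable rest time in that piece. The number of pieces is of order $n^\nu$. Hence $\mathsf P(\mathcal N_n)\le n^{-3M}$, and all $\tau_l$ are finite almost surely.

*Step 3: transition probabilities.* Put

$$\mathcal A_n=\{\mathsf P(\mathcal B_n\cup\mathcal N_n\mid\mathfrak G_n)>n^{-M}\},\qquad\text{so that}\quad\mathsf P(\mathcal A_n)\le2n^{-2M}.$$

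On $\{\tau_l=n,\ \xi_l=i\}\setminus\mathcal A_n$ we have, for $j\ne i$,

$$n^{-(V_{ij}+2\eta)/k}\le\mathsf P(\xi_{l+1}=j\mid\mathfrak G_n)\le n^{-(V_{ij}-2\eta)/k}. \tag{4.9}$$

The lower bound follows from (4.8) and Lemma 3.4(b). For the upper bound, apply (4.5) on $[n,n+n^\nu]$ with $x=\delta_1/2$ and $v=V_{ij}-\eta$. Outside the event in (4.5) and outside $\mathcal B_n\cup\mathcal N_n$, (4.7) shows that $Y$ is driven until $\tau_{l+1}$ by a force of cost at most $V_{ij}-\eta$ and an error of oscillation at most $\rho$. Lemma 3.3 then excludes the label $j$.

For a large integer $S$, put $\beta=(\log S)/k$ and $\ell=(4S)^\nu$. Consider the labels from the first $\tau_l\ge S$ on. As soon as $\tau_l>4S$ or $\mathcal A_{\tau_l}$ occurs, continue the sequence with the reference chain, using independent randomness. By (4.9), the modified sequence satisfies (3.2) with $3\eta$, also when restarted at a stopping index. Outside an event of probability $1/S$, it agrees with the true labels up to time $4S$, and every subinterval of $[S,4S]$ of length $u$ contains at least $u/\ell-1$ of the times $\tau_l$.

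*Step 4: proof of (a).* Let $s\to\infty$ and $S=\lfloor s/2\rfloor$. Let $\mathcal E(u)$ be the event that some $\tau_l\in[s-u,s]$ has its label in $I^*$. Since $\ell e^{\beta(D+3C_0\eta)}=o(S)$, Lemma 3.5(a) gives $\mathsf P(\mathcal E(s-S))\to1$.

On $\mathcal E(u)$, restart at the first such index. By Lemma 3.5(b) and Markov's inequality, with probability tending to one at most $ue^{-c_0\beta/2}$ of the next $\lceil u\rceil$ labels lie outside $I^*$. These labels include all those up to time $s$. Therefore

$$\mathsf P(\mathcal E(u)\setminus\mathcal E(u'))\to0,\qquad u'=\ell(ue^{-c_0\beta/2}+2)\le4^\nu S^{-c_0/4k}u+2\ell .$$

A number of repetitions independent of $s$ gives $\mathsf P(\mathcal E(3\ell))\to1$. By (4.6) and the choice of $\nu$, the function driving $Y$ has oscillation at most $\delta_1\le\delta(b)$ on $[s-3\ell,s]$, with probability tending to one. Stability gives $\varrho(Y(s),\Theta^*)\le b$.

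*Step 5: proof of (b).* Take $j\in I'$ and $S_0=\lceil s_0\rceil$. With probability tending to one as $s_0\to\infty$, we have $\tau_0\le S_0+S_0^\nu$, and $Y$ stays within $\rho$ of $\theta_j$ until then. In that case $\xi_0=j$.

Apply Lemma 3.5(c) on the successive intervals $[S,2S]$, $S=2^mS_0$. The probability that the labels ever leave $I'$ is at most

$$o(1)+\sum_{S=2^mS_0}\left(S^{-1}+S^{-c_0/k}+S^{1-(D-3C_0\eta)/k}\right),$$

which tends to zero as $s_0\to\infty$.

Suppose now that $\varrho(Y(s),\Theta^*)\le\delta_1$. Outside an event whose probability tends to zero as $s\to\infty$, $Y$ stays within $\rho$ of that point of $\Theta^*$ for time $2s^\nu$, and some $\tau_l$ falls in this period. Its label lies in $I^*$, hence outside $I'$. This proves (b). ∎

## 5. CONVERGENCE OF THE KIEFER–WOLFOWITZ PROCEDURE

We first verify B 2 for the two classes of noise. The blockwise conditional coupling below follows the approach of Monrad and Philipp [16].

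**Lemma 5.1.** Each of C 1 and C 2 implies B 2.

Proof. Fix a small $\delta>0$. It suffices to obtain the bound $C\sqrt\delta$ in B 1, with $C$ independent of $\delta$.

Assume C 1. Put $n_l=\lfloor(1+\delta/2)^l\rfloor$ and $\ell_l=n_{l+1}-n_l$. Begin at an index so large that $1\le\ell_l\le\delta n_l$ from there on. Truncate $m_n$ at $\sqrt n$ and subtract the conditional mean. Call the result $\bar m_n$ and its conditional covariance $\Sigma_n$. Finite variance gives

$$\sum n^{-1/2}\mathsf E|m_n-\bar m_n|<\infty,\qquad\sum n^{-3/2}\mathsf E|\bar m_n|^3<\infty. \tag{5.1}$$

By Kronecker's lemma, truncation changes the partial sums by $o(\sqrt n)$. By the ergodic theorem, $n^{-1}\sum_{j\le n}\Sigma_j\to\mathrm{Id}$.

In the block $n_l<n\le n_{l+1}$, replace $\bar m_n$ and $\Sigma_n$ by zero from the first $n$ at which $\sum_{n_l<j\le n}\Sigma_j\le(1+\delta)\ell_l\,\mathrm{Id}$ fails. This predictable change affects only finitely many blocks. Within the block put

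$$T_n=(1+2\delta)\ell_l\,\mathrm{Id}-\sum_{n_l<j\le n}\Sigma_j,\qquad S_l=\sum_{n_l<n\le n_{l+1}}\bar m_n+T_{n_{l+1}}^{1/2}N_l,$$

where the $N_l$ are independent auxiliary standard normal vectors. Note that $T_n\ge\delta\ell_l\,\mathrm{Id}$.

For measurable $\psi$ with $|\psi|\le1$, let $\psi_n$ be its convolution with the centered normal law of covariance $T_n$. It is $\mathfrak A_{n-1}$-measurable, and its third derivatives are $O((\delta\ell_l)^{-3/2})$. Since $T_{n-1}=T_n+\Sigma_n$, Taylor's formula gives

$$|\mathsf E(\psi_n(x+\bar m_n)\mid\mathfrak A_{n-1})-\psi_{n-1}(x)|\le C_\delta n^{-3/2}\mathsf E(|\bar m_n|^3\mid\mathfrak A_{n-1}).$$

Sum this over the block, with $x$ the current partial sum. By (5.1), the total variation distances between the law of $S_l$ given $\mathfrak A_{n_l}$ and $N(0,(1+2\delta)\ell_l\,\mathrm{Id})$ have summable expectations. Conditional maximal coupling therefore gives standard normal vectors $\gamma_l$ such that eventually $S_l=\sqrt{(1+2\delta)\ell_l}\,\gamma_l$. Each $\gamma_l$ is independent of $\mathfrak A_{n_l}$ and the earlier auxiliary variables. It is determined by $\mathfrak A_{n_{l+1}}$ and the auxiliary variables of its block.

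Let $B$ have increments $\sqrt{\ell_l}\gamma_l$ over the blocks. Fill in independent Brownian bridges and an independent initial segment. For $n_l\le t<n_{l+1}$, let $\mathfrak F_t$ be generated by $\mathfrak A_{n_l}$, the earlier auxiliary variables and $(B(u))_{u\le t}$. Before the first block use the natural filtration of $B$. Then $B$ is an $(\mathfrak F_t)$-Brownian motion, and the measurability required in B 2 holds.

It remains to estimate the error. Given the sequence $(m_n)$, the sum of the added normal terms up to time $n_l$ is Gaussian, with covariance eventually at most $3\delta n_l\,\mathrm{Id}$. By the Borel–Cantelli lemma it is eventually at most $C\sqrt{\delta n_l\log\log n_l}$. The same bound holds for $(\sqrt{1+2\delta}-1)B(n_l)$. It also holds for the fluctuations of $B$ and of $\sum m_n$ within a block. This last bound follows from Strassen's functional law of the iterated logarithm, which is valid for stationary ergodic square-integrable martingale differences [10].

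Now assume C 2. Let $\varphi$ be a smooth probability density supported in $[0,K]$, dilated so much that

$$g_1:=g-(1-\delta)|\hat\varphi|^2|\lambda|^{\alpha-1}\ge0 .$$

This is possible because $|\hat\varphi|\le1$ and $\hat\varphi$ decays faster than any power. Realize $h$ as $\sqrt{1-\delta}\,h_0+h_1$, where $h_0(t)=\int\varphi(u-t)\,dB(u)$ and $h_1$ is an independent Gaussian process with spectral density $g_1$. Let $\mathfrak F_t$ be generated by $h_1$ and $(B(u))_{u\le t}$. The restriction of $h$ to $[0,t]$ is $\mathfrak F_{t+K}$-measurable.

Up to a random constant, $\int_0^th_0-B(t)$ is the stationary process $\int\varphi(v)(B(t+v)-B(t))dv$, which is $O(\sqrt{\log t})$. Moreover $g_1\le2\delta|\lambda|^{\alpha-1}$ near zero, so

$$\mathsf E\Big|\int_u^vh_1\Big|^2\le C\delta|v-u|^{2H}+C_\delta\min(1,|v-u|^2).$$

Apply (4.3) to $e^{-Hs}\int_0^{e^s}h_1$ and to $(1-\sqrt{1-\delta})\tilde U$. ∎

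**Theorem 5.1.** Let A 1 and B 2 hold, and let $X$ solve (2.1).

(a) If $4\kappa^2D<1$, then $\varrho(X(t),\Theta^*)\to0$ in probability, for every $t_0$ and $x_0$.

(b) If $4\kappa^2D>1$, there are $b>0$ and a local minimum $x_0\notin\Theta^*$ such that

$$\lim_{t_0\to\infty}\limsup_{t\to\infty}\mathsf P(\varrho(X(t),\Theta^*)\le b)=0 .$$

Proof. Put $k=1/(4\kappa^2)$, $Y(s)=X(e^s)$ and $U(s)=-e^{-Hs}\int_0^{e^s}h$. Equation (2.1) becomes

$$dY=-\nabla r(Y)\,ds+\varepsilon_s(dU+HU\,ds)+O(c(e^s))\,ds, \tag{5.2}$$

where the constant in the last term depends only on $\Lambda$ and $d$.

Use B 2 with a parameter $\delta'\le1$, and put $q=1+\delta'$. Construct $\tilde U$, $G$ and $Z$ from the fractional Brownian motion $-q^{-H}B(qt)$, and put $\mathfrak G_s=\mathfrak F_{qe^s}$. This filtration is of the kind required in Section 4, and $Y$ is adapted to it for large $s$. By B 1 and (4.3),

$$\limsup_{s\to\infty}\varepsilon_s|U(s)-\tilde U(s)|\le C\delta'^H .$$

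Integration by parts in (5.2) shows that $Y$ is driven by $Z+e$, where almost surely

$$\limsup_{s\to\infty}[e]_{[s,s+1]}\le C\delta'^H. \tag{5.3}$$

The bound leading to (5.3) does not depend on $t_0$ or $x_0$. Taking $\delta'=1$ and using (3.1) and (4.2), we obtain a constant $L_0\ge\max|\theta_i|$ with $\limsup|Y(s)|<L_0$ almost surely.

Now take $\delta$ from Theorem 4.1 and choose $\delta'$ with $C\delta'^H<\delta$. From a large time $s_1$ on, stop $e$ when its oscillation first reaches $\delta$, and replace $Y(s_1)$ by $0$ if $|Y(s_1)|>L_0$. The resulting process is a $\delta$-solution. It coincides with $Y$ on $[s_1,\infty)$ with probability tending to one as $s_1\to\infty$. Part (a) follows from Theorem 4.1(a). Part (b) follows from Theorem 4.1(b) with $s_1=\log t_0$. ∎

On the line, Strassen's principle alone is sufficient.

**Theorem 5.2.** Let $d=1$, and let A 1 and B 1 hold. If $\Theta^*=\{\theta\}$ and $4\kappa^2D<1$, then $X(t)\to\theta$ in probability, for every $t_0$ and $x_0$.

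Proof. Estimate (5.3) and the bound $L_0$ did not use adaptedness. Given $b>0$, take $\delta\le\min(b,1)$ from Theorem 4.1(a), with $L_0+1$ in place of $L_0$. We can arrange that, with probability arbitrarily near one,

$$|Y(s_1)|\le L_0,\qquad [e]_{[s_1,\infty)}\le\delta/(1+\Lambda).$$

Put $\bar e(s)=\int_s^{s+1}e$ and $\bar Y=Y-e+\bar e$. On this event $|\bar Y-Y|\le\delta$, and

$$d\bar Y=(-r'(\bar Y)+w(s))\,ds+dZ,\qquad|w|\le\delta .$$

By scalar comparison, $\bar Y$ lies between the solutions $Y^\pm$ that start at $\pm(L_0+1)$ and have $w=\pm\delta$. These are $\delta$-solutions for the natural filtration of the increments of $G$. Both are within $b$ of $\theta$ with probability tending to one. ∎

**Remark 5.1.** Theorem 5.2 fails for $d=2$. Take a radial function equal to $-|x|^2/2$ on the unit disc and to $|x|^2$ far away, whose only other stationary points form one nondegenerate circle of minima. Add a small linear term. There remain one minimum, one saddle and one local maximum $\theta$, so $D=0$.

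The process $Y^*(s)=-\int_s^\infty e^{s-u}dZ(u)$ satisfies $dY^*=Y^*ds+dZ$. It tends to zero in probability, and $\limsup|Y^*|\le C/\kappa$ almost surely. Take $\kappa$ large. By mollification, choose a smooth process $Y$ starting at $x_0$ with $Y-\theta-Y^*\to0$, and *define* $h$ by (2.1). Eventually $Y$ stays where $r$ is quadratic, and solving (5.2) for $U$ gives $U-\tilde U=o(\sqrt{\log s})$. Thus B 1 holds, but $X$ converges in probability to the local maximum.

## 6. THE SELECTED MINIMA

Let $\Phi_{ij}$ be the infimum of $\max r$ over curves joining $\theta_i$ to $\theta_j$. Define

$$\Delta^*=\max_j\min_i\,(\Phi_{ji}-r(\theta_j)),$$

where $j$ runs over the non-global minima and $i$ over the global ones. Put $\Delta^*=0$ if all local minima are global. This is Hajek's depth.

**Theorem 6.1.** Let A 1 hold.

(a) If $\alpha=1$, then $\Theta^*$ is the set of global minima and $D=2\Delta^*$.

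(b) Let $\alpha<1$, and let $\theta$ be a local minimum with $\langle x-\theta,\nabla r(x)\rangle>0$ for $x\ne\theta$ near $\theta$. For every $\Delta>0$ there is a function $\tilde r$ satisfying (i) and A 1, with the same stationary points as $r$ and with $|\tilde r-r|\le\Delta$, for which $\Theta^*=\{\theta\}$.

(c) For every $\alpha\ne1$ and every $d$ there is a function satisfying (i) and A 1 for which $\Theta^*$ is a single non-global minimum.

Proof. (a) This is the classical reversible case, and we include the argument for completeness. Here $\|\cdot\|$ is the $L^2$ norm. Time reversal of paths shows that $w_{ij}=V_{ij}+2r(\theta_i)$ is symmetric. The cost of an $A$-forest is its total $w$-weight minus $2\sum_{i\notin A}r(\theta_i)$. Hence $W(\{i\})=2r(\theta_i)+\text{const}$, which identifies $\Theta^*$. By the exchange property of minimum spanning trees, $D_{ji}+2r(\theta_j)$ is the least possible value of the largest weight along a chain from $j$ to $i$.

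This value is at least $2\Phi_{ji}$, since $\frac12|\dot y+\nabla r|^2\ge2\langle\dot y,\nabla r\rangle$. For the converse, take a curve from $\theta_j$ to $\theta_i$ on which $r\le\Phi_{ji}+\eta$. Let $O_l$ be the open set of points that can be steered to $\theta_l$ at cost less than $\eta$. By Lemma 3.4 these sets cover the curve. So there is a chain from $j$ to $i$ in which consecutive sets $O_l,O_{l'}$ share a point $x$ of the curve. Follow the path from $x$ to $\theta_l$ backwards, and then the path from $x$ to $\theta_{l'}$. Lemma 3.2 gives $w_{ll'}\le2r(x)+2\eta\le2\Phi_{ji}+4\eta$. Thus $D=2\Delta^*$.

(b) Let $\omega$ be smooth and nonincreasing, equal to $1-u^2$ on $[0,\frac12]$ and to zero on $[1,\infty)$. For small $w>0$ put

$$\tilde r(x)=r(x)-\Delta\,\omega(|x-\theta|/w),\qquad K=2\Delta/w^2 .$$

The radial derivative remains positive near $\theta$, so the stationary points and local minima are unchanged.

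Consider a path from $\theta$ to another minimum, with force $f$ relative to $\tilde r$. Let $u_1$ be its first time at distance $w/2$ from $\theta$. Until then, $\dot y=-K(y-\theta)-\nabla r(y)+f$. Hence

$$\frac w2\le\Big|\int_{-\infty}^{u_1}e^{-K(u_1-u)}f(u)\,du\Big|+\frac{\Lambda w}{2K}.$$

For $K\ge1$ the square of the integral is at most

$$\frac{\|f\|^2}{2\pi}\int\frac{p(\lambda)}{K^2+\lambda^2}\,d\lambda\le CK^{\alpha-2}\|f\|^2 .$$

So for small $w$, every transition from $\theta$ to another minimum costs at least $\Delta K^{1-\alpha}/C$. This tends to infinity as $w\to0$.

The costs $V(\theta_i,\theta)$ remain bounded. Indeed, a fixed force brings a path from $\theta_i$ into a fixed small ball about $\theta$ without entering the $w$-ball. The free path then converges to $\theta$, and Lemma 3.2 applies.

In an $\{i\}$-forest with $\theta_i\ne\theta$, remove the arrow leaving $\theta$ and add an arrow from $\theta_i$ to $\theta$. For small $w$ this lowers the cost. Hence $\Theta^*=\{\theta\}$.

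(c) For $\alpha<1$, apply (b) to a nondegenerate non-global minimum, with $\Delta$ small.

For $\alpha>1$, take a smooth even function $v$ on $\mathbb R$ satisfying (i) and A 1, whose only stationary points are $0$ and $\pm1$, with $v(0)=0$ and $v(\pm1)=-1$. Put $r(x)=v(x)$ for $x\ge0$ and $r(x)=2v(x/w)$ for $x\le0$. The global minimum is $-w$. By stability at $1$, $V(1,-w)$ has a positive lower bound independent of $w$.

Fix a path $y_0$ from $-1$ to $0$, with force $f_0$ relative to $v$, and put $K=2/w^2$. The path $wy_0(Ku)$ has force $wKf_0(Ku)$ relative to $r$. Since $1/p(\lambda)\le C|\lambda|^{1-\alpha}$,

$$V(-w,0)\le Cw^2K^{2-\alpha}=2CK^{1-\alpha}\longrightarrow0\qquad(w\to0).$$

Also $V(0,1)=0$, by Lemma 3.2. So $V(-w,1)<V(1,-w)$ for small $w$, and $\Theta^*=\{1\}$. In higher dimensions, add the sum of the squares of the other coordinates. ∎

Random signs remove the effect of memory on the selection. Their use against arbitrary disturbances is known from local convergence theory; see Granichin [7]. Let $\varsigma_{nj}$ be independent symmetric signs, independent of $h$. During $[n-1,n)$, observe

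$$r(X+\varsigma_{nj}c(t)\mathbf e_j)-r(X-\varsigma_{nj}c(t)\mathbf e_j)+h_j(t),$$

and use this observation, multiplied by $\varsigma_{nj}$, as the numerator in (2.1).

**Corollary 6.1.** Let A 1 hold. Let $h$ be a stationary process whose unit shift is ergodic, with $\mathsf E(\int_0^1|h|)^2<\infty$ and $\mathsf E(\int_0^1h_j)^2=1$ for every $j$. Take

$$c(t)=\kappa\sqrt{(\log\log t)/t}.$$

If $8\kappa^2\Delta^*<1$, the procedure with random signs converges in probability to the set of global minima, from every start. If $8\kappa^2\Delta^*>1$, there is a start from which it does not.

Proof. The procedure is (2.1) with noise $\varsigma_{nj}h_j(t)$. The integrals of this noise over unit intervals are martingale differences with identity covariance, for the filtration generated by the past noise and signs. The underlying system is ergodic, being the product of an ergodic system and a Bernoulli shift. The integral over a partial unit interval is $o(\sqrt t)$ almost surely, by the moment assumption. Thus C 1 holds. Apply Lemma 5.1, Theorem 5.1 and Theorem 6.1(a). ∎

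## REFERENCES

[1] M. Benaïm: Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, Springer, 1999, 1–68.

[2] O. Catoni: Simulated annealing algorithms and Markov chains with rare transitions. Ibid., 69–119.

[3] T.-S. Chiang, C.-R. Hwang, S.-J. Sheu: Diffusion for global optimization in $\mathbb R^n$. SIAM Journal on Control and Optimization 25 (1987), 737–753.

[4] M. Driml, J. Nedoma: Stochastic approximations for continuous random processes. Transactions of the Second Prague Conference on Information Theory, Prague 1960, 145–158.

[5] M. I. Freidlin, A. D. Wentzell: Random Perturbations of Dynamical Systems. Second edition, Springer, New York 1998.

[6] S. B. Gelfand, S. K. Mitter: Recursive stochastic algorithms for global optimization in $\mathbb R^d$. SIAM Journal on Control and Optimization 29 (1991), 999–1018.

[7] O. N. Granichin: Randomized algorithms for stochastic approximation under arbitrary disturbances. Automation and Remote Control 63 (2002), 209–219.

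[8] M. Hairer: Ergodicity of stochastic differential equations driven by fractional Brownian motion. The Annals of Probability 33 (2005), 703–758.

[9] B. Hajek: Cooling schedules for optimal annealing. Mathematics of Operations Research 13 (1988), 311–329.

[10] C. C. Heyde, D. J. Scott: Invariance principles for the law of the iterated logarithm for martingales and processes with stationary increments. The Annals of Probability 1 (1973), 428–436.

[11] J. Kiefer, J. Wolfowitz: Stochastic estimation of the maximum of a regression function. The Annals of Mathematical Statistics 23 (1952), 462–466.

[12] H. J. Kushner: Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: global minimization via Monte Carlo. SIAM Journal on Applied Mathematics 47 (1987), 169–185.

[13] M. Ledoux: Isoperimetry and Gaussian analysis. Lecture Notes in Mathematics 1648, Springer, 1996, 165–294.

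[14] A. Lucchi, F. Proske, A. Orvieto, F. Bach, H. Kersting: On the theoretical properties of noise correlation in stochastic optimization. arXiv:2209.09162, 2022.

[15] J. L. Maryak, D. C. Chin: Global random optimization by simultaneous perturbation stochastic approximation. Proceedings of the 2001 Winter Simulation Conference.

[16] D. Monrad, W. Philipp: Nearby variables with nearby conditional laws and a strong approximation theorem for Hilbert space valued martingales. Probability Theory and Related Fields 88 (1991), 381–404.

[17] D. Ruppert: Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. The Annals of Probability 10 (1982), 178–187.

[18] El Sayed Sorour: An extension of Driml–Nedoma continuous stochastic approximation procedure. Kybernetika 14 (1978), 18–27.
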